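# Why $K$-hop Message Passing Distinguishes Almost All Regular Graphs: A Short Proof by Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) with 1-hop message passing give the same output on all regular graphs of a given size and degree. Feng et al. proved that one layer of $K$-hop message passing, with $K=\lfloor(\frac12+\epsilon)\frac{\log 2n}{\log(r-1)}\rfloor$, separates all but an $o(n^{-1/2})$ fraction of the pairs of $n$-node $r$-regular graphs when $3\le r<(2\log 2n)^{1/2}$. Their proof uses the configuration model, an asymptotic enumeration formula, three tail bounds and an occupancy estimate of Bollobás. In this work, we give a self-contained proof that needs none of these. It consists of two double counts of one operation, the switch of two edges, together with Markov's inequality and a union bound. The same proof covers all degrees $3\le r\le n^{o(1)}$ and bounds the exceptional fraction by $n^{-1+o(1)}$.

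## 1 Introduction

Message passing GNNs update each node from its direct neighbors. They are at most as powerful as the 1-dimensional Weisfeiler-Lehman (1-WL) test [1, 2], so they cannot separate regular graphs of equal size and degree. Regular graphs are therefore a standard test for more expressive architectures.

Feng et al. [3] studied **$K$-hop message passing**, in which a node receives a separate message from each of its first $K$ hops. Their main positive result, Theorem 1 of [3], says that a single such layer distinguishes almost all regular graphs. The layer only counts the nodes at each distance, so the difficulty is to show that these counts rarely agree in two random regular graphs. The proof in [3] adapts an argument of Bollobás [4] and quotes its key estimate.

In this work, we prove the theorem from first principles. Specifically, 1) we count simple regular graphs directly, which removes the configuration model and the cost of conditioning on simplicity. 2) We show that **switching an edge inside one hop with a distant edge adds exactly two nodes to the next hop**, and deduce that no single size of the next hop is likely. 3) We observe that **slow neighborhood growth matters only when it occurs in both graphs**. Its probability is therefore squared, and a first moment bound is enough.

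## 2 $K$-hop message passing and its power on regular graphs

### 2.1 Notations

All graphs are simple and undirected, with node set $V=\{1,\dots,n\}$. An *arc* is an ordered pair of adjacent nodes, so an $r$-regular graph has $rn$ arcs. We write $Q^k_{v,G}$ for the set of nodes at distance exactly $k$ from $v$ in $G$, and $\mathcal N^k_{v,G}$ for the set at distance at most $k$. A *random $r$-regular graph* is uniform among the $r$-regular graphs on $V$, where $rn$ is even. As in the analysis of [3], all nodes have the same feature and edges have none.

### 2.2 $K$-hop message passing framework

In the framework of [3], layer $l$ computes

$$
\begin{aligned}
h^{l,k}_v&=\mathrm{UPD}^l_k\Big(\mathrm{MES}^l_k\big(\{\!\{h^{l-1}_u\mid u\in Q^k_{v,G}\}\!\}\big),\,h^{l-1}_v\Big),\\
h^l_v&=\mathrm{COMBINE}^l\big(\{\!\{h^{l,k}_v\mid 1\le k\le K\}\!\}\big).
\end{aligned}\tag{1}
$$

A function READOUT of the multiset of final node representations gives the output. This is the *shortest path distance kernel*. The *graph diffusion kernel* replaces $Q^k_{v,G}$ by the set of endpoints of walks of length $k$ from $v$.

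### 2.3 Expressive power on regular graphs

**Definition 1** ([3]). *The node configuration of $v$ is $A^K_{v,G}=(|Q^1_{v,G}|,\dots,|Q^K_{v,G}|)$. We write $M^K(G)$ for the multiset $\{\!\{A^K_{v,G}\mid v\in V\}\!\}$.*

**Proposition 1.** *For all $n$ and $K$, there is a 1-layer $K$-hop GNN with the shortest path distance kernel whose output on any $n$-node graph $G$ determines $M^K(G)$.*

Indeed, let $\mathrm{MES}_k$ return the size of its input, let $\mathrm{UPD}_k$ multiply this size by $n^{k-1}$, and let COMBINE be the sum. The base-$n$ digits of $h^1_v$ are then the entries of $A^K_{v,G}$. Take $\sum_v(n+1)^{h^1_v}$ as the readout. Its base-$(n+1)$ digits are the multiplicities in $M^K(G)$.

We can now state the main result.

**Theorem 1.** *Fix $\epsilon>0$, let $3\le r\le n^{o(1)}$, and let $K=\lfloor(\frac12+\epsilon)\frac{\log 2n}{\log(r-1)}\rfloor$. Two independent random $r$-regular graphs on $n$ nodes satisfy*

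$$
P\big(M^K(G^{(1)})=M^K(G^{(2)})\big)\le n^{-1+o(1)}.
$$

*In particular, for $3\le r<(2\log 2n)^{1/2}$, the 1-layer GNN of Proposition 1 distinguishes a $1-o(n^{-1/2})$ fraction of all pairs of $n$-node $r$-regular graphs.*

The last sentence is Theorem 1 of [3]. Section 3 explains the idea, and Appendix A contains the complete proof.

### 2.4 Limitation of the framework

Feng et al. complement their result with an upper bound.

**Theorem 2** ([3]). *If the 3-WL test does not distinguish two graphs, then no $K$-hop message passing GNN with either kernel does.*

For completeness, Appendix B gives a direct proof. That argument is standard, and we claim no novelty for it.

## 3 Simplifying the proof by switching peripheral edges

### 3.1 Peripheral edge and switch

Following [3], a *peripheral edge* of the $k$-th hop of $v$ is an edge with both ends in $Q^k_{v,G}$. In [3], these edges are extra input for a stronger architecture. Here the GNN does not see them, and we use them to vary the counts that it does see.

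**Definition 2.** *Let $(u,u')$ and $(w,w')$ be arcs on four distinct nodes such that $uw$ and $u'w'$ are not edges. To switch these arcs is to delete the edges $uu'$, $ww'$ and insert the edges $uw$, $u'w'$.*

A switch preserves simplicity and all degrees. It is undone by switching $(u,w)$ with $(u',w')$.

### 3.2 From switches to node configurations

Suppose the $k$-th hop has $j$ peripheral edges and the next hop has $y$ nodes. Switching a peripheral edge with a distant edge changes $(y,j)$ to $(y+2,j-1)$ and leaves the node sets of the first $k$ hops unchanged. There are about $2j\cdot rn$ ways to do this. If $y$ is close to its maximum $T=r(r-1)^k$, there are about $T^2$ ways to undo it.

The numbers of graphs in the two classes therefore have ratio about $j/\lambda$, where $\lambda=T^2/(2rn)$. Once $T$ is well above $\sqrt n$, the number $\lambda$ is large. Moving $j$ toward $\lambda$ then visits many classes, each at least a constant times as large as the first, so no single value of $y$ is likely. A constant number of such hops makes any prescribed near-maximal configuration rare enough for a union bound over all nodes.

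### 3.3 Comparison with the existing proof

| Step | Proof in [3] | This proof |
|---|---|---|
| Probability space | Configuration model, with the probability of simplicity quoted from [5] | Simple graphs throughout |
| Growth of the hops | Three tail bounds, at scales $n^{1/6}$, $n^{6/13}$ and $n^{2/3}$ | One expectation (Lemma 1) |
| No hop size is likely | Occupancy estimate quoted from Bollobás | One double count (Lemma 2) |
| Two graphs | Transfer from two nodes of a $2n$-node graph | Independence |

The proof in [3] passes through a lemma stating that two given nodes have the same configuration with probability $o(n^{-3/2})$. We neither use nor recover that intermediate bound. We treat slow growth before taking the union bound over nodes, so its probability is never multiplied by $n$.

## 4 Related Work

**Distance sequences and GNNs.** Bollobás [4] proved that an initial segment of the distance sequence identifies every node of almost every regular graph of fixed degree. The overall plan of our proof is his: show that the hops grow, bound the probability of each hop size beyond $\sqrt n$, and multiply over the hops. Related configuration model arguments are used for Distance Encoding [6], Nested GNNs [7] and, after [3], topological features [8]. For Theorem 2, Zhang et al. [9] proved the corresponding bound for color refinement with shortest path distances.

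**Switchings.** The switching method is classical; see McKay [10] and the survey of Wormald [11]. Our Lemma 1 is a routine application of it. Johnson [12] combines switchings with Stein's method to obtain Poisson approximations for cycle counts. The work closest to our Lemma 2 is that of Isaev et al. [13] on color refinement in random regular graphs of large degree. They prove anti-concentration bounds by comparing a class of graphs with a run of switched classes. They also note that switchings give anti-concentration for edge counts inside a neighborhood. Their main theorem concerns iterated refinement, whereas Theorem 1 concerns hop sizes alone. Our contribution is to apply the method to hop sizes through peripheral edges, and to reduce the growth estimate to a first moment.

## 5 Conclusion

In this paper, we gave an elementary proof that one layer of $K$-hop message passing distinguishes almost all regular graphs. One switching operation shows both that the hops are nearly as large as possible and that their exact sizes are spread out. The proof quotes no result on random graphs, and it improves the degree range and the error bound stated in [3].

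## Appendix A. Proof of Theorem 1

Fix any $\delta$ with $0<\delta\le\min(\epsilon/3,\,1/20)$. We show that $M^K(G^{(1)})=M^K(G^{(2)})$ has probability $O(n^{-1+8\delta})$. Since $\delta$ can be arbitrarily small, this proves the theorem. Throughout, $n$ is sufficiently large and implied constants depend only on $\delta$.

### A.1 Setting

Put

$$
T_k=r(r-1)^{k-1},\qquad m=\lfloor n^\delta\rfloor,\qquad L=\max\{k: T_k\le n^{1/2+3\delta}\}.
$$

Since $(r-1)^L\le T_L\le n^{1/2+\epsilon}$, we have $L\le K$. Since $r=n^{o(1)}$, we have $L\to\infty$.

Fix a node $v$, and abbreviate $Q^k=Q^k_{v,G}$, $\mathcal N^k=\mathcal N^k_{v,G}$ and $a_k=|Q^k|$. For $k\ge1$, every node of $Q^k$ has a neighbor in $Q^{k-1}$, so at most $(r-1)a_k$ edges join $Q^k$ to $Q^{k+1}$. Hence every $r$-regular graph satisfies

$$
1=\frac{a_1}{T_1}\ge\frac{a_2}{T_2}\ge\cdots,\qquad |\mathcal N^k|\le 1+T_1+\dots+T_k\le 2T_k.\tag{2}
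$$

At most $4rT_k$ arcs have an end in $\mathcal N^k$, and $4T_{L+1}\le n/m$. Thus, for $1\le k\le L+1$,

$$
(1-1/m)\,rn\ \le\ \#\{\text{arcs with both ends outside }\mathcal N^k\}\ \le\ rn.\tag{3}
$$

Call a sequence $(x_1,\dots,x_L)$ *full* if $x_k\ge(1-1/m)T_k$ for every $k$. By (2), the configuration $A^L_{v,G}$ is full exactly when $a_L\ge(1-1/m)T_L$.

In the next two lemmas, $G$ is a random $r$-regular graph.

### A.2 Most configurations are full

**Lemma 1.** *The probability that $A^L_{v,G}$ is not full is at most $24\,n^{-1/2+4\delta}$.*

*Proof.* Fix $1\le k<L$. In each $r$-regular graph $G$, choose a breadth-first search tree $F$ on $\mathcal N^{k+1}$ rooted at $v$. Of the $ra_k$ arcs starting in $Q^k$, exactly $a_k$ lead to a parent in $F$ and $a_{k+1}$ lead to a child. So exactly

$$
D_k=(r-1)a_k-a_{k+1}
$$

of them are not in $F$. Any such arc $(u,u')$ has both ends in $\mathcal N^{k+1}$, so it can be switched with any arc $(w,w')$ that has both ends outside $\mathcal N^{k+2}$. By (3), this gives at least $D_k\,rn/2$ switches from $G$.

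The resulting graph $G'$ still contains $F$, so $u\in\mathcal N^k_{v,G'}$ and $u'\in\mathcal N^{k+1}_{v,G'}$. Both $G$ and the switch are determined by $G'$ and its arcs $(u,w)$ and $(u',w')$. By (2), each $G'$ therefore arises at most $2rT_k\cdot2rT_{k+1}$ times. Summing over all $r$-regular graphs gives

$$
\mathbb E[D_k]\cdot rn/2\le 4r^2T_kT_{k+1}.
$$

Since $D_k/T_{k+1}=a_k/T_k-a_{k+1}/T_{k+1}$, we obtain

$$
\mathbb E\Big[1-\frac{a_L}{T_L}\Big]=\sum_{k=1}^{L-1}\frac{\mathbb E[D_k]}{T_{k+1}}\le\frac{8r}{n}\sum_{k=1}^{L-1}T_k\le\frac{16rT_{L-1}}{n}\le\frac{24T_L}{n}.
$$

By Markov's inequality, the nonnegative variable $1-a_L/T_L$ exceeds $1/m$ with probability at most $24mT_L/n\le24n^{-1/2+4\delta}$. ∎

### A.3 No hop size is likely

**Lemma 2.** *Let $1\le k<L$, suppose that $T:=T_{k+1}\ge n^{1/2+2\delta}$, and let $x\ge(1-1/m)T$. Conditional on any possible values of $a_1,\dots,a_k$, the probability that $a_{k+1}=x$ is $O(1/m)$.*

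*Proof.* Among the $r$-regular graphs with the given $a_1,\dots,a_k$, let $\mathcal C(y,j)$ consist of those with $a_{k+1}=y$ and exactly $j$ edges inside $Q^k$. Put $g(y,j)=|\mathcal C(y,j)|$ and $\lambda=T^2/(2rn)$. Note that $\lambda\ge n^{4\delta}/(2r)\ge m^2$. We first show that

$$
j\,g(y,j)=\big(1+O(1/m)\big)\,\lambda\,g(y+2,j-1)\qquad\text{for } j\ge1,\ y\ge(1-2/m)T.\tag{4}
$$

*Forward count.* In $G\in\mathcal C(y,j)$, switch an arc $(u,u')$ inside $Q^k$ with an arc $(w,w')$ that has both ends outside $\mathcal N^{k+1}$. Every such pair satisfies Definition 2. No edge meeting $\mathcal N^{k-1}$ changes, so the sets $Q^1,\dots,Q^k$ stay the same. The set $Q^{k+1}$ gains exactly $w$ and $w'$, and one edge inside $Q^k$ is lost. The result therefore lies in $\mathcal C(y+2,j-1)$. By (3), each $G$ admits $(1+O(1/m))\,2jrn$ such switches.

*Backward count.* Fix $G'\in\mathcal C(y+2,j-1)$. Call a node of $Q^{k+1}$ *single* if it has exactly one neighbor in $Q^k$. In a switch producing $G'$, the nodes $w,w'$ become single, and $u,u'$ are their neighbors in $Q^k$. The switch is thus determined by $(w,w')$, and there are at most $T^2$ of them.

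Conversely, let $w,w'$ be single nodes at distance more than 3 in $G'$, with neighbors $u,u'$ in $Q^k$. These four nodes are distinct, and neither $uu'$ nor $ww'$ is an edge. Replacing $uw,u'w'$ by $uu',ww'$ preserves $Q^1,\dots,Q^k$ and removes exactly $w,w'$ from $Q^{k+1}$. So the pair $(w,w')$ does come from a forward switch on a graph in $\mathcal C(y,j)$.

Let $b$ be the number of single nodes. At most $T$ edges join $Q^k$ to $Q^{k+1}$, so $b+2(y+2-b)\le T$, which gives $b\ge(1-4/m)T$. By (2), at most $2T_3\le T/m$ nodes lie within distance 3 of any node. The number of switches producing $G'$ is therefore between $(1-5/m)^2T^2$ and $T^2$. Equating the forward and backward totals proves (4).

*Comparing classes.* Start at $(x,j)$, for any $j\ge0$, and take $m$ steps as follows.

- If $j\ge\lambda$, step by $(+2,-1)$. The second coordinate stays at least $\lambda-m\ge(1-1/m)\lambda$.
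- If $j<\lambda$, step by $(-2,+1)$. The second coordinate stays at most $\lambda+m\le(1+1/m)\lambda$.

In both cases the first coordinate stays at least $x-2m\ge(1-2/m)T$. By (4), each step multiplies $g$ by at least $1-O(1/m)$. All $m$ values reached are thus at least a positive constant times $g(x,j)$, and so

$$
m\,g(x,j)\le O(1)\sum_{i=-m}^{m}g(x+2i,\,j-i).
$$

Sum this over $j\ge0$. Different pairs $(i,j)$ give disjoint classes $\mathcal C(x+2i,j-i)$. Hence $m\sum_jg(x,j)$ is at most a constant times the number of graphs with the given $a_1,\dots,a_k$, as required. ∎

### A.4 Comparing two graphs

Let $s=\lceil3/\delta\rceil$. Since $s$ is constant and $r=n^{o(1)}$, we have $L>s$ and

$$
T_{L-s+1}=\frac{T_{L+1}}{(r-1)^s}\ge n^{1/2+2\delta}.
$$

Lemma 2 therefore applies for $k=L-s,\dots,L-1$. Multiplying the $s$ conditional probabilities gives, for every node $v$ and every full sequence $\mathbf x$,

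$$
P(A^L_{v,G}=\mathbf x)=O(m^{-s})=O(n^{-3}).\tag{5}
$$

Now suppose $M^K(G^{(1)})=M^K(G^{(2)})$. Since $L\le K$, also $M^L(G^{(1)})=M^L(G^{(2)})$, and one of the following events occurs.

1. The $L$-hop configuration of node 1 is full in neither graph. By Lemma 1 and independence, this has probability $O(n^{-1+8\delta})$.
2. The $L$-hop configuration of node 1 is full in one graph and equals that of some node in the other graph. Condition on the former graph and apply (5) to each of the $n$ nodes of the latter. This event has probability at most $2n\cdot O(n^{-3})$.

The total is $O(n^{-1+8\delta})$. Together with Proposition 1, this proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

We use the standard fact that 3-WL distinguishes the same pairs of graphs as the 2-dimensional folklore test, 2-FWL; see [14]. This test first colors each pair $(v,u)$ as equal, adjacent or neither. It then repeatedly refines the color $c(v,u)$ by the multiset

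$$
\{\!\{(c(v,w),c(w,u))\mid w\in V\}\!\}.\tag{6}
$$

Run it on both graphs with shared color names until the joint partition is stable. Then $c(v,u)$ determines (6), by the same rule in both graphs. This has three consequences.

1. The color $c(v,u)$ determines the number $p_k(v,u)$ of walks of length $k$ from $v$ to $u$. This follows by induction from $p_k(v,u)=\sum_wp_{k-1}(v,w)\,p_1(w,u)$. Hence it determines, for either kernel, which hops of $v$ contain $u$.
2. The color $c(v,u)$ determines $c(u,u)$, which is the only diagonal color among the second entries in (6).
3. The color $c(v,v)$ determines $\{\!\{c(v,u)\mid u\in V\}\!\}$.

Thus $c(v,v)$ determines the multiset of colors $c(u,u)$ in each hop of $v$. By (1) and induction on $l$, the representation $h^l_v$ is a function of $c(v,v)$. If the test does not distinguish the two graphs, their multisets of diagonal colors agree, and so do the outputs of the GNN. ∎
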